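# The Exact Minimax Error for Minimum-Norm Fixed Points with N Projections and Free Calls inside the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a strictly pseudo-contractive self-mapping, with a fixed point, of a closed convex set $C$ in an infinite-dimensional Hilbert space, and let $u\in C$ be given. We determine how well a black-box method can approximate the minimum-norm fixed point with $N$ projections onto $C$. Membership tests are free, and so are the value of $T$ and the nearest fixed point at any point of $C$. The minimax error is exactly $\|u\|/\sqrt{B_N}$, where $B_N\sim2N^2$ is given by an explicit recursion. A deterministic algorithm attains it, and no randomized method with a finite budget of free calls does better. Methods built from non-convex combinations, with nonnegative coefficients of sum at most one, have optimal error of order only $\|u\|/\sqrt N$. We apply the results to pseudomonotone equilibrium problems.

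*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C60.

*Keywords.* Minimum-norm fixed point; equilibrium problem; metric projection; lower bound.

## 1. Introduction

Throughout, $C$ is a closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $T:C\to C$ is a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in C.$$
Its fixed point set $S$ is closed and convex. We assume $S\ne\emptyset$ and seek $x^*=P_S0$.

In 2016, Marino, Scardamaglia and Karapinar [2] obtained strong convergence by using a non-convex combination in Mann's iteration. They took $C$ to be a cone, so that the iterates remain in the domain of $T$.

In 2019, Wang, Zhang, Ping, Cho and Guo [1] removed this hypothesis, in the setting of equilibrium problems. For a bifunction $f$, write
$$J_\lambda(z,x)=\operatorname{argmin}_{y\in C}\{\lambda f(z,y)+\tfrac12\|y-x\|^2\}.$$
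Their first algorithm is
$$y_n=J_{\lambda_n}(x_n,x_n),\quad t_n=J_{\lambda_n}(y_n,x_n),\quad x_{n+1}=P_C[\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)t_n].\tag{1.1}$$
Their second computes $y_n,t_n$ from $P_Cx_n$ and sets
$$x_{n+1}=\alpha_n(1-\gamma_n)x_n+(1-\alpha_n)(\beta_nt_n+(1-\beta_n)x_n).\tag{1.2}$$
The cone hypothesis has thus been exchanged for a projection at every step. He and Zhu [3] and He and Yang [4] avoid $P_C$ through boundary points of $C$, under additional assumptions. This raises the question of how many projections are necessary in general.

Exact complexity results are known for other quantities. Lieder [5] and Park and Ryu [6] count evaluations of a nonexpansive mapping and measure the residual. Optimal gradient and proximal gradient methods appear in [7–11]. Chari et al. [12] obtain the optimal leading constant for splitting with two proximal mappings, both available on the whole space. Thekumparampil et al. [13] count projections separately in nonsmooth minimization, but their method evaluates the objective outside the feasible set. These results do not determine the projection complexity for a mapping that exists only on $C$.

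In this paper we determine that complexity for every $N$, in the oracle model of Definition 2.1 and in infinite dimension. The minimax error is $\|u\|/\sqrt{B_N}$, where
$$B_0=4,\qquad B_N=\frac{\nu^3}{2(\nu-1)}\quad\text{with}\quad\nu=\frac{3+\sqrt{1+8B_{N-1}}}2.\tag{1.3}$$
Error $\epsilon$ therefore costs $(1+o(1))\|u\|/(\sqrt2\,\epsilon)$ projections. We also show that methods with non-convex combination, including (1.1) and (1.2) with any parameters, need order $\|u\|^2/\epsilon^2$ projections, already in the plane.

Our algorithm borrows the two-sequence structure of optimized gradient methods [7, 9, 11] and the idea of smoothing with a decreasing parameter [14]. The lower bound uses the technique of revealing coordinates one at a time [15, 16]. The new ingredients are an invariant polyhedron on which each further coordinate costs one projection, and an extremal problem that yields both this example and the weights of the algorithm.

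## 2. Preliminaries

Fix $u\in H\setminus\{0\}$ and $\kappa\in[0,1)$. A *problem* is a pair $(C,T)$ as above with $u\in C$.

**Definition 2.1.** An *$N$-projection method* is given $u$ and learns about the problem through two kinds of calls.

- A *projection* at $x\in H$ returns $P_Cx$. At most $N$ are allowed.
- A *free call* at $x\in H$ returns "outside" if $x\notin C$, and returns $Tx$ and $P_Sx$ otherwise. At most $M$ are allowed, where $M$ is any finite number chosen by the method.

Each query and the output $\hat x\in H$ are measurable functions of a random seed and the previous answers, defined for all sequences of answers. The *minimax error* is
$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\|\hat x-x^*\|.$$

We include $P_Sx$ because, for $x\in C$, it can be approximated arbitrarily well with values of $T$ and convex combinations [17]. Including it strengthens the lower bound. Theorem 4.1 treats methods that use values of $T$ alone.

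**Definition 2.2.** Call $u$ and all points returned so far the *known points*. A method is a *method with non-convex combination* if both of the following hold.

- Its free calls are made at convex combinations of known points.
- Its output, and every point that it projects, are combinations of known points with nonnegative coefficients of sum at most one.

We use two standard facts. For a nonempty closed convex set $D$,
$$\langle x-P_Dx,\ P_Dx-y\rangle\ge0,\qquad x\in H,\ y\in D.\tag{2.1}$$
If $D$ is defined by finitely many inequalities $\langle n_i,\cdot\rangle\ge c_i$, then $P_Dx-x$ is a nonnegative combination of the $n_i$.

Define
$$B_N=\min\Big\{\sum_{k=0}^N\frac1{\mu_k(\mu_{k+1}-\mu_k)}:\ 0<\mu_0<\dots<\mu_N<\mu_{N+1}=1\Big\}.\tag{2.2}$$
The minimum exists because the sum tends to infinity at the boundary of the domain. Fix a minimizer $(\mu_k)$. We call
$$r_k=\frac1{\mu_k(\mu_{k+1}-\mu_k)},\qquad0\le k\le N,$$
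the *optimal weights*. Their sum is $B_N$.

**Lemma 2.1.** *The inequality*
$$\sum_{k=0}^Nr_k^2\langle V_k,V_{k+1}-V_k\rangle\le\Lambda\|V_{N+1}\|^2,\qquad V_0,\dots,V_{N+1}\in H,\tag{2.3}$$
*holds for the optimal weights with $\Lambda=B_N$. It holds for the weights $r_k\equiv1$ with $\Lambda=\frac{N+1}{2(N+2)}$.*

*Proof.* Differentiating (2.2) at the minimizer gives
$$2r_k^2\mu_k=r_k^2\mu_{k+1}+r_{k-1}^2\mu_{k-1},\qquad0\le k\le N,$$
where the last term is absent for $k=0$. Insert
$$2\langle V_k,V_{k+1}\rangle\le\frac{\mu_{k+1}}{\mu_k}\|V_k\|^2+\frac{\mu_k}{\mu_{k+1}}\|V_{k+1}\|^2$$
into the left side of (2.3). The coefficients of $\|V_0\|^2,\dots,\|V_N\|^2$ vanish, and $\frac12r_N^2\mu_N\|V_{N+1}\|^2$ remains. Equality holds for $V_k=\mu_kV_{N+1}$, and then the left side is $B_N\|V_{N+1}\|^2$. Hence $\frac12r_N^2\mu_N=B_N$.

For unit weights, the left side equals
$$\tfrac12\|V_{N+1}\|^2-\tfrac12\Big(\|V_0\|^2+\sum_{k=0}^N\|V_{k+1}-V_k\|^2\Big).$$
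The bracket is at least $\|V_{N+1}\|^2/(N+2)$ by the Cauchy–Schwarz inequality. □

**Lemma 2.2.** *The numbers (2.2) satisfy (1.3), and*
$$2(N+1)(N+2)\le B_N\le(N+2)\Big(2N+2+\frac{1+\ln(N+1)}2\Big).$$

*Proof.* Clearly $B_0=4$. Fixing $\mu_N=\mu$ and rescaling the other variables gives
$$B_N=\min_{0<\mu<1}\Big\{\frac{B_{N-1}}{\mu^2}+\frac1{\mu(1-\mu)}\Big\}.$$
With $\nu=1/(1-\mu)>1$, the critical point equation is $(\nu-1)(\nu-2)=2B_{N-1}$. Substitution yields (1.3).

The unit-weight case of Lemma 2.1 gives $\sum\mu_k(\mu_{k+1}-\mu_k)\le\frac{N+1}{2(N+2)}$, so the lower estimate follows from Cauchy–Schwarz. For the upper estimate, test (2.2) with the sequence $\sqrt{(k+1)/(N+2)}$. Its $k$th term is
$$(N+2)\Big(1+\sqrt{\tfrac{k+2}{k+1}}\Big)\le(N+2)\Big(2+\frac1{2(k+1)}\Big).\qquad\square$$

## 3. Main results

We begin with the algorithm. Through Theorem 3.1, $S$ may be any nonempty closed convex subset of $C$, and $H$ may have any dimension.

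**Algorithm 3.1.**

**Initialization.** Choose $r_0,\dots,r_N>0$. Put $\Gamma_0=0$ and $\Gamma_{k+1}=\Gamma_k+r_k$. Let $\varepsilon_k=r_k^2/r_{k+1}$ for $0\le k<N$, and let $\varepsilon_{-1}=\varepsilon_N=r_{N+1}=\theta_{-1}=0$. Define $\theta_0,\dots,\theta_N$ by
$$(2r_k+\varepsilon_k)\theta_k=r_k+r_{k+1}+\varepsilon_{k-1}\theta_{k-1}.\tag{3.1}$$
Set $z_0=u$ and $k=0$.

**Step 1.** Compute
$$v_k=\frac1{\Gamma_{k+1}^2}\Big[r_k^2u+\sum_{j<k}r_j(\Gamma_jz_j+\Gamma_{j+1}z_{j+1})+2r_k\Gamma_kz_k\Big],\qquad s_k=P_Sv_k.$$

**Step 2.** Compute
$$q_k=\frac{\Gamma_{k+1}^2}{r_k^2}(v_k-s_k),\qquad y_{k+1}=\frac{\Gamma_kz_k+r_k\big((1-\theta_k)u-q_k\big)}{\Gamma_{k+1}}.$$

**Step 3.** If $k<N$, set $z_{k+1}=P_Cy_{k+1}$, increase $k$ by one and return to Step 1. If $k=N$, output $z_{N+1}=P_Qy_{N+1}$, where
$$Q=\{x:\langle y_N-z_N,x-z_N\rangle\le0\}\qquad(Q=H\text{ if }N=0).$$

**Remark 3.1.** The coefficients in Step 1 are nonnegative and sum to one, since $r_j(\Gamma_j+\Gamma_{j+1})=\Gamma_{j+1}^2-\Gamma_j^2$. Thus $v_k\in C$. The set $Q\supset C$ is a known half-space or all of $H$, so $P_Q$ requires no call. The algorithm makes $N$ projections and $N+1$ free calls.

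Put
$$E_{-1}=0,\qquad E_k=\Gamma_{k+1}^2(s_k-x^*),\qquad\Sigma=\sum_{k=0}^N\langle q_k+x^*,E_k-E_{k-1}\rangle.$$

**Lemma 3.1.** *Suppose the weights satisfy (2.3). Then*
$$\Gamma_{N+1}^2\|z_{N+1}-x^*\|^2+\Sigma\le\Lambda\|u\|^2.$$
*This remains true if Step 1 uses arbitrary vectors $s_k$ in place of $P_Sv_k$.*

*Proof.* Let $\zeta_k=\Gamma_k(z_k-x^*)$, so that $\zeta_0=0$. For $0\le k\le N$ define
$$G_k=\frac{\zeta_k-\zeta_{k+1}}{r_k},\qquad m_k=r_k(\zeta_k+\zeta_{k+1}),$$
$$p_k=\frac{\Gamma_{k+1}}{r_k}(y_{k+1}-z_{k+1}),\qquad V_k=\theta_ku+p_k.$$
Also set $G_{N+1}=0$ and $V_{N+1}=u$. Step 2 says that
$$q_k+x^*=u-V_k+G_k.\tag{3.2}$$
By Step 1 and (3.2),
$$E_k=r_k^2(u-x^*-q_k)+\sum_{j<k}m_j+2r_k\zeta_k=r_k^2V_k+\sum_{j\le k}m_j.\tag{3.3}$$

Substitute (3.2) and (3.3) into $\Sigma$. Since $u-V_{N+1}+G_{N+1}=0$, summation by parts gives
$$\Sigma=\sum_{k=0}^Nr_k^2\langle V_{k+1}-V_k+G_k-G_{k+1},V_k\rangle+\sum_{k=0}^N\langle u-V_k+G_k,m_k\rangle.$$
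The terms $\langle G_k,m_k\rangle=\|\zeta_k\|^2-\|\zeta_{k+1}\|^2$ telescope. Writing
$$R_k=m_k-r_k^2G_k+r_k^2G_{k+1}=2r_k\zeta_{k+1}+r_k^2G_{k+1},$$
we obtain
$$\Sigma+\|\zeta_{N+1}\|^2=\sum_{k=0}^Nr_k^2\langle V_k,V_{k+1}-V_k\rangle+\Big\langle u,\sum_{k=0}^N(m_k-\theta_kR_k)\Big\rangle-\sum_{k=0}^N\langle p_k,R_k\rangle.$$

The first term on the right is at most $\Lambda\|u\|^2$. In the second, the coefficient of $\zeta_{k+1}$ is
$$r_k+r_{k+1}-(2r_k+\varepsilon_k)\theta_k+\varepsilon_{k-1}\theta_{k-1},$$
which is zero by (3.1).

It remains to show that $\langle p_k,R_k\rangle\ge0$. For $k<N$,
$$R_k=(2r_k\Gamma_{k+1}-r_k^2)(z_{k+1}-x^*)+\varepsilon_k\Gamma_{k+2}(z_{k+1}-z_{k+2}),$$
and both coefficients are positive. For $k\le N-2$, apply (2.1) with $x^*,z_{k+2}\in C$. For $k=N-1$, use $x^*\in C$ and $z_{N+1}\in Q$. Finally, $R_N=2r_N\Gamma_{N+1}(z_{N+1}-x^*)$, and (2.1) applies to $Q$ because $x^*\in Q$. □

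**Theorem 3.1.** *With the optimal weights, Algorithm 3.1 satisfies*
$$\|z_{N+1}-x^*\|\le\|u\|/\sqrt{B_N}.$$
*With unit weights, it satisfies $\|z_{N+1}-x^*\|\le\|u\|/\sqrt{2(N+1)(N+2)}$.*

*Proof.* We have
$$E_k-E_{k-1}=(\Gamma_{k+1}^2-\Gamma_k^2)(s_k-x^*)+\Gamma_k^2(s_k-s_{k-1}),$$
where the last term is absent for $k=0$. Since $x^*,s_{k-1}\in S$, (2.1) gives $\langle q_k,E_k-E_{k-1}\rangle\ge0$. The remaining part of $\Sigma$ is $\langle x^*,E_N\rangle$, which is nonnegative because $x^*=P_S0$. Thus $\Sigma\ge0$. Now apply Lemmas 3.1 and 2.1, with $\Gamma_{N+1}=B_N$ or $\Gamma_{N+1}=N+1$, respectively. □

With unit weights, $\theta_k=1-3^{-k-1}$ for $k<N$, so only the final step depends on $N$.

We next build a matching example from the same minimizer $(\mu_k)$.

**Example 3.1.** Let $\|u\|=1$, take the optimal weights, and fix $\eta,K>0$. Put $\pi_k=\Gamma_k+(k+1)\eta$ for $0\le k\le N+1$. For $0\le k\le N$ define positive numbers by
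$$\omega_k^2=\frac1{\pi_k}-\frac1{\pi_k+r_k},\qquad a_k=\frac1{\pi_k\omega_k},\qquad b_k=\frac1{(\pi_k+r_k)\omega_k}.$$
Let
$$a_{N+1}=\omega_{N+1}=\pi_{N+1}^{-1/2}=(B_N+(N+2)\eta)^{-1/2}.$$
Since $\pi_{k+1}=\pi_k+r_k+\eta$, we have for $k\le N$
$$a_k-b_k=\omega_k,\qquad a_kb_k=\mu_k(\mu_{k+1}-\mu_k),\qquad2\sigma_k:=b_k\omega_k-a_{k+1}\omega_{k+1}>0.\tag{3.4}$$

Let $u,e_0,\dots,e_{N+1},g_0,\dots,g_N$ be orthonormal. For $x\in H$ write
$$t=\langle x,u\rangle-1,\qquad w_k=\langle x,e_k\rangle,\qquad\xi_k=\langle x,g_k\rangle.$$
Define the affine functions
$$\ell_k(x)=\mu_kt+\sum_{j<k}\omega_j(w_j-\omega_j)+a_k(w_k-\omega_k),\qquad0\le k\le N+1,$$
$$h_k(x)=(\mu_{k+1}-\mu_k)t-b_kw_k+K\xi_k+\sigma_k,\qquad0\le k\le N.$$
By (3.4),
$$\ell_{k+1}-\ell_k=h_k+\sigma_k-K\xi_k+a_{k+1}w_{k+1}.\tag{3.5}$$
Finally, set
$$C_k=\{t\ge0,\ h_0,\dots,h_k\ge0\},\qquad D_k=\{\ell_0,\dots,\ell_k\ge0\},$$
$$C=C_N,\qquad D=D_{N+1},\qquad T=P_D|_C.$$
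Then $u=P_C0$. The normals defining $C$ are linearly independent, so $C$ is a translate of a polyhedral cone with nonempty interior.

The point of (3.5) is that, inside $C$, the constraint $\ell_{k+1}\ge0$ cannot be detected before $g_k$ has been found, and finding $g_k$ takes a projection. To make this precise, fix $\tau>0$ with
$$(K+a_{j+1}+b_j)\tau\le\sigma_j,\qquad0\le j\le N.\tag{3.6}$$
Call $x$ *$k$-small* if $|\xi_j|\le\tau$ and $|w_{j+1}|\le\tau$ for all $k\le j\le N$.

**Lemma 3.2.** *In Example 3.1 the following hold, where $0\le k\le N$.*

(a) *$T$ is a nonexpansive self-mapping of $C$, $S=C\cap D$, and $T=P_S$ on $C$.*

(b) *With $\bar x=u+\sum_{j=0}^{N+1}\omega_je_j$, we have $\|x^*-\bar x\|^2\le K^{-2}\sum_{j=0}^Nb_j^2\omega_j^2$.*

(c) *If $x\in C$ is $k$-small, then $Tx=P_{D_k}x$.*

(d) *If $x\in H$ is $k$-small, then $P_Cx=P_{C_k}x$.*

*Proof.* (a) We have $\langle\nabla\ell_i,u\rangle=\mu_i>0$. If $i<j$, then $\langle\nabla\ell_i,\nabla h_j\rangle=\mu_i(\mu_{j+1}-\mu_j)>0$. If $i\ge j$, the coefficient of $e_j$ in $\nabla\ell_i$ is at most $a_j$, so
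$$\langle\nabla\ell_i,\nabla h_j\rangle\ge\mu_j(\mu_{j+1}-\mu_j)-a_jb_j=0.$$
Adding a nonnegative combination of the $\nabla\ell_i$ therefore preserves $C$. Hence $P_D$ and every $P_{D_k}$ map $C$ into itself, which gives (a).

(b) The point $x'=\bar x+K^{-1}\sum_{j\le N}b_j\omega_jg_j$ belongs to $S$. Also $\langle\bar x,x^*-\bar x\rangle=\ell_{N+1}(x^*)\ge0$. Therefore
$$\|x^*-\bar x\|^2\le\|x^*\|^2-\|\bar x\|^2\le\|x'\|^2-\|\bar x\|^2,$$
which is the stated bound.

(c) The point $y=P_{D_k}x$ lies in $C$ by the proof of (a). It is $k$-small because $y-x\in\operatorname{span}(u,e_0,\dots,e_k)$. By (3.5) and (3.6), $\ell_{j+1}(y)\ge\ell_j(y)$ for all $j\ge k$. Thus $y\in D\subset D_k$, and so $y=P_Dx$.

(d) The point $y=P_{C_k}x$ has $t\ge0$, and for $j>k$ it has the same coordinates $w_j,\xi_j$ as $x$. Hence $h_j(y)\ge\sigma_j-(b_j+K)\tau\ge0$ for $j>k$. Thus $y\in C\subset C_k$, and so $y=P_Cx$. □

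**Theorem 3.2.** *Let $H$ be infinite-dimensional, $N\ge0$ and $\delta\in(0,1)$. For every $N$-projection method there is a problem, a rescaled instance of Example 3.1, on which*
$$\|\hat x-x^*\|\ge(B_N^{-1/2}-\delta)\|u\|$$
*with probability at least $1-\delta$. Consequently,*
$$\boxed{\mathcal E_N=\|u\|/\sqrt{B_N}.}$$

*Proof.* Rescale so that $\|u\|=1$. Choose $\eta$ with $\omega_{N+1}\ge B_N^{-1/2}-\delta/3$. By Lemma 3.2(b), choose $K$ with $\|x^*-\bar x\|\le\delta/3$. Then choose $\tau\le\delta/3$ satisfying (3.6). These numbers do not depend on the method. We select the vectors of the example from a fixed orthonormal sequence $(\phi_i)$ in $u^\perp$, in the order
$$e_0;\quad g_0,e_1;\quad\dots;\quad g_N,e_{N+1}.$$

We may assume that the method makes exactly $N$ projections. *Stage $k$* consists of the points it submits when exactly $k$ projections have been answered. It ends with the argument of the next projection, or with the output if $k=N$.

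For each string $\beta\in\{0,1\}^M$, define a simulated run as follows. Suppose the $i$th free call occurs in stage $k$, at $x$. Answer "outside" if $\beta_i=0$, and otherwise return $P_{D_k}x$ for both values. Answer the projection that ends stage $k$ by $P_{C_k}$. The points of stage $k$ then depend only on the seed, on $\beta$, and on $e_0,\dots,e_k,g_0,\dots,g_{k-1}$.

Take $e_0=\phi_1$, and suppose that these vectors have been selected. Over all $\beta$, stage $k$ contains a bounded number of random points. For every $x\in H$, $\sup_{i\ge I}|\langle x,\phi_i\rangle|\to0$ as $I\to\infty$. Hence there is a nonrandom $I_k$ such that, with probability at least $1-\delta/(N+1)$, all these points satisfy $|\langle x,\phi_i\rangle|\le\tau$ for all $i\ge I_k$. Select $g_k,e_{k+1}$ and all later vectors among the unused $\phi_i$ with $i\ge I_k$.

This determines the problem. With probability at least $1-\delta$, for every $k$ and $\beta$ all points of stage $k$ are $k$-small. On this event, Lemma 3.2(a), (c), (d) and induction on the calls show that the real run equals the simulated run whose string records the true membership answers. In particular, $|\langle\hat x,e_{N+1}\rangle|\le\tau$, and
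$$\|\hat x-x^*\|\ge\omega_{N+1}-\tau-\|x^*-\bar x\|\ge B_N^{-1/2}-\delta.$$
A nonexpansive mapping is a $\kappa$-strict pseudo-contraction for every $\kappa$. Letting $\delta\to0$ and using Theorem 3.1 gives the value of $\mathcal E_N$. □

**Remark 3.2.** The exact value is approached as $\eta\to0$, when $\|x^*\|$ becomes large. The leading constant does not depend on this. Indeed $\sum\omega_k^2\le1/\eta$, so the choice $\eta=1$ gives the lower bound $\|u\|/\sqrt{B_N+N+2}$ for problems with $\|x^*\|\le2\|u\|$.

Step 2 of Algorithm 3.1 uses negative coefficients. The next theorem shows that the rate $1/N$ cannot be reached within Definition 2.2.

**Theorem 3.3.** (a) *For each $N$ there are a problem in $\mathbb R^2$ and a starting point $u$ on which every $N$-projection method with non-convex combination has error at least $\|u\|/\sqrt{4N+5}$. Its coefficients may be chosen with full knowledge of the problem.*

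(b) *On every problem, the method with non-convex combination*
$$s_0=P_Su,\qquad s_k=P_SP_C\Big(\frac{k+2}{k+4}s_{k-1}\Big)$$
*satisfies $\|s_N-x^*\|\le\|u\|\sqrt{2/(N+2)}$.*

*Proof.* (a) Let $\sigma=(N+1)^{-1/2}$ and
$$C=\{(t,w):t+\sigma w\ge1\},\quad D=\{(t,w):t\ge1\},\quad T=P_D|_C,\quad u=\frac{(1,\sigma)}{1+\sigma^2}.$$
Then $T(C)\subset C$, $T=P_S$ on $C$, $x^*=(1,0)$ and $\|u\|\le1$. Put $\rho_k=((k+1)\sigma+1/\sigma)^{-1}$ and
$$F_k=\{(t,w)\in C:t\le1,\ w\ge\rho_k\},\qquad L_k=\{(t,w):t\le1,\ w\ge0,\ w\ge\rho_kt\}.$$
The sets $F_k$ are increasing, convex and $T$-invariant, and $u\in F_0$. The convex set $L_k$ contains $0$ and $F_k$.

We claim that $P_C(L_k)\subset F_{k+1}$. Projection onto $C$ adds a nonnegative multiple of $(1,\sigma)$. As $\sigma\ge\rho_k$, this preserves $w\ge0$ and $w\ge\rho_kt$. It also preserves $t\le1$, since a point that moves lands on the line $t=1-\sigma w$. The image satisfies $w\ge\rho_kt\ge\rho_k(1-\sigma w)$, so $w\ge\rho_{k+1}$. This proves the claim.

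By induction, all known points lie in $F_k$ after $k$ projections. The output thus lies in $L_N$, whose distance from $x^*$ is at least $\rho_N/\sqrt{1+\rho_N^2}=(4N+5)^{-1/2}$.

(b) Let $\lambda=2/(k+2)$ and $c=P_C(s_{k-1}/(1+\lambda))$. Put
$$p=s_{k-1}-(1+\lambda)c,\qquad q=(1+\lambda)(c-s_k),\qquad d=s_{k-1}-s_k,$$
so that $p+q=d-\lambda s_k$. Applying (2.1) for $C$ at the point $(x^*+\lambda u)/(1+\lambda)$ gives
$$\langle p,x^*-s_k\rangle\le\langle p,q+\lambda(s_k-u)\rangle\le\tfrac14\|d-\lambda u\|^2\le\tfrac12\|d\|^2+\tfrac12\lambda^2\|u\|^2.$$
Add $\langle q,x^*-s_k\rangle\le0$ and use $\langle s_k,s_k-x^*\rangle\ge\|s_k-x^*\|^2$. The result is
$$(1+2\lambda)\|s_k-x^*\|^2\le\|s_{k-1}-x^*\|^2+\lambda^2\|u\|^2.$$
Since $\|s_0-x^*\|\le\|u\|$ and $2/(k+1)\le\lambda+\lambda^2$, the bound follows by induction. □

## 4. Applications

We first replace the calls to $P_S$ by finitely many values of $T$.

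**Theorem 4.1.** *Fix $N$, $\kappa$, $c\ge1$ and $R,\delta>0$. There is a deterministic method, using only $N$ projections and a bounded number of values of $T$ at points of $C$, whose error is at most $\|u\|/\sqrt{B_N}+\delta$ on all problems with*
$$\|x^*\|\le R,\qquad\operatorname{dist}(x,S)\le c\|x-Tx\|\quad(x\in C).$$
*In infinite dimension, no smaller multiple of $\|u\|$ has this property for all $R$ and $\delta$, even when $c=1$.*

*Proof.* Run Algorithm 3.1 with the optimal weights and with $\|s_k-P_Sv_k\|\le\epsilon\le1$. The points $v_k$ still lie in $C$. Projections are nonexpansive, so by induction $v_k,s_k,q_k$ are bounded and differ from their exact values by $O(\epsilon)$, with constants depending only on $N,R,\|u\|$. Hence $\Sigma\ge-O(\epsilon)$, and Lemma 3.1 gives the required error for small $\epsilon$.

It remains to approximate $s=P_Sv$ for $v\in C$. The mapping $U=\kappa I+(1-\kappa)T$ is nonexpansive. For $0<\beta<1$, let $x_\beta$ be the fixed point of the contraction $x\mapsto\beta v+(1-\beta)Ux$ of $C$. Then $x_\beta-Ux_\beta=\frac\beta{1-\beta}(v-x_\beta)$, and monotonicity of $I-U$ gives $\langle v-x_\beta,x_\beta-s\rangle\ge0$. Therefore $\|v-x_\beta\|\le\|v-s\|\le\|v\|+R$. Using (2.1),
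$$\|x_\beta-s\|^2\le\langle v-s,x_\beta-s\rangle\le\|v-s\|\operatorname{dist}(x_\beta,S)\le\frac{c\beta(\|v\|+R)^2}{(1-\kappa)(1-\beta)}.$$
Picard iteration from $v$ is within $(1-\beta)^n(\|v\|+R)$ of $x_\beta$ after $n$ steps. A small $\beta$ and a bounded number of steps thus suffice.

The last assertion follows from Theorem 3.2. Its examples have $c=1$, and $\|x^*\|$ is bounded independently of the method. □

We now return to the equilibrium problems of [1]. There the bifunction $f$ vanishes on the diagonal, is pseudomonotone, is convex and subdifferentiable in its second variable, is jointly weakly continuous, and satisfies
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
The solution set $S=\{x\in C:f(x,y)\ge0\ \text{for all }y\in C\}$ is assumed nonempty. It is closed and convex.

A free call at $(z,x,\lambda)$ now tests whether $z,x\in C$ and, if so, returns $f(z,x)$, $J_\lambda(z,x)$ and $P_Sx$. As before, $P_Sx$ is a limit of the other free operations. Moving the origin to $x\in C$ makes the projection in (1.1) inactive, and [1, Theorem 3.1], whose proof does not use the stopping test, gives convergence to $P_Sx$. The subproblems may themselves be expensive. Here $N$ counts only how often a method asks for a projection from an arbitrary point of $H$.

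**Theorem 4.2.** (a) *In infinite dimension, the minimax error for these equilibrium problems, with $N$ projections and the free calls just described, is $\|u\|/\sqrt{B_N}$.*

(b) *For each $N$ there are such a problem in $\mathbb R^2$ and a point $x_1\in C$ for which (1.1) and (1.2) satisfy*
$$\|x_n-x^*\|\ge\frac{\|x_1\|}{\sqrt{4N+5}},\qquad1\le n\le N+1,$$
*for all $\lambda_n>0$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$.*

*Proof.* The upper bound in (a) is Theorem 3.1. For the lower bounds, take $C,D$ from Example 3.1 or from Theorem 3.3(a), and set
$$\varphi(x)=\tfrac12\operatorname{dist}(x,D)^2,\qquad f(x,y)=\varphi(y)-\varphi(x).$$
The function $\varphi$ is convex and differentiable. It depends on finitely many linear functionals, so it is weakly continuous. All the hypotheses on $f$ hold, with any $c_1,c_2>0$, and the solution set is $C\cap D$.

For $x\in C$, the unconstrained minimizer of $\lambda\varphi(y)+\frac12\|y-x\|^2$ is $(x+\lambda Tx)/(1+\lambda)$, which lies in $C$. Hence, for $z,x\in C$,
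$$J_\lambda(z,x)=\frac{x+\lambda Tx}{1+\lambda},\qquad f(z,x)=\tfrac12\|x-Tx\|^2-\tfrac12\|z-Tz\|^2.$$
Each free call can thus be simulated by two free calls of Definition 2.1, and (a) follows from Theorem 3.2. The same formula shows that (1.1) and (1.2) are methods with non-convex combination on the planar example, with one projection per step. Theorem 3.3(a) gives (b). □

## 5. Numerical examples

Table 1 evaluates the bounds proved above for $\|u\|=1$.

**Table 1.** Worst-case errors after $N$ projections.

| $N$ | $B_N$ | Minimax error | Upper bound, unit weights | Lower bound, non-convex combination |
|---|---|---|---|---|
| 1 | 12.39 | 0.284 | 0.289 | 0.333 |
| 2 | 24.99 | 0.200 | 0.204 | 0.277 |
| 3 | 41.73 | 0.155 | 0.158 | 0.243 |
| 4 | 62.58 | 0.126 | 0.129 | 0.218 |
| 5 | 87.52 | 0.107 | 0.109 | 0.200 |

**Example 5.1.** Suppose a worst-case error of $10^{-3}\|u\|$ is required. By Lemma 2.2, $706$ projections suffice, and in infinite dimension $704$ do not. By Theorem 3.3, a method with non-convex combination needs at least $249{,}999$.

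## 6. Conclusion

When the work inside $C$ is free, the price of removing the cone hypothesis is a minimax error of exactly $\|u\|/\sqrt{B_N}$ after $N$ projections in infinite dimension. Translates of polyhedral cones already force it. The non-convex combinations of [1] need quadratically more projections, whatever their parameters. For that restricted class we have determined the order but not the constant, and we have not optimized the number of evaluations of $T$ in Theorem 4.1.
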